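# A short convergence proof for extragradient subgradient methods for bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuying, Dinh, Kim and Plubtieng proved the strong convergence of two extragradient subgradient algorithms for a bilevel equilibrium problem in a real Hilbert space. The upper bifunction is strongly monotone and has a Lipschitz diagonal subdifferential. The lower one is pseudomonotone, has an equilibrium, and satisfies convexity and weak continuity conditions, together with a Lipschitz-type condition for the first algorithm. We give a short self-contained proof of both theorems. It rests on one inequality, in which strong monotonicity is applied at the new iterate. The proof needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no distinction between monotone and nonmonotone error sequences.

**MSC:** 47J25; 65K10; 65K15; 90C25

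**Keywords:** Bilevel equilibrium problems; Extragradient methods; Hybrid steepest descent; Armijo line search; Strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f,g:H\times H\to\mathbb R$ vanish on the diagonal. The equilibria of $g$ on $C$ form the set

$$\Omega=\{p\in C: g(p,y)\ge 0\ \text{ for all } y\in C\}.\tag{1}$$

The bilevel equilibrium problem asks for a point

$$x^*\in\Omega\quad\text{with}\quad f(x^*,y)\ge 0\ \text{ for all } y\in\Omega.\tag{2}$$

Yuying et al. [16] solved (2) by following an extragradient step for $g$, of the kind studied in [12, 13], with a small subgradient step for $f$. Their main result [16, Theorem 3.1] is strong convergence when $g$ satisfies a Lipschitz-type condition. Their Theorem 4.4 replaces that condition by a line search. For variational inequalities, a closely related method is due to Maingé [9].

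The proof of [16, Theorem 3.1] uses a contraction estimate to bound the iterates and to derive a recursion for $\|x_n-x^*\|^2$. It then treats two cases, one by Xu's lemma [14] and the other by Maingé's lemma [10]. The shortest alternative known to us keeps the first part and moves the case analysis into a lemma on real sequences, such as that of Saejung and Yotkaew [11] or He and Yang [8]. A recent lemma of this kind is [2, Lemma 3.1]. There are also general convergence theorems for hybrid steepest descent and viscosity methods with quasi-nonexpansive operators [1, 4, 5, 7, 15]. The proofs of these that we know also begin by bounding the iterates.

In this paper, we prove both theorems of [16] without these stages. Writing $a_n=\|x_n-x^*\|^2$ and $s_n$ for the upper-level step size, we obtain

$$\frac{a_n-a_{n+1}}{s_n}\ \ge\ \beta a_{n+1}+2\langle F(x^*),x_{n+1}-x^*\rangle+K_nd_n^2,\qquad K_n\to\infty .$$

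Here $F$ is the diagonal subdifferential of $f$, $\beta$ is the modulus of strong monotonicity, and $d_n$ is a residual. No constant depends on a bound for the iterates. At steps where $a_n$ does not drop enough, this one inequality both confines $x_{n+1}$ to a fixed ball and forces $d_n\to0$. A single weak limit then finishes the proof.

The contribution is this argument, given in Lemma 2.3. The statement of that lemma is a variant of the general theorems cited above, particularly those in [1, 4]. Its last step, that the error decreases until it falls below a threshold and then stays there, is classical for methods with diminishing steps (compare [6]). The lower-level estimates and the line search argument follow [12, 13, 16], and we prove them in full. Beyond elementary facts on convexity and weak convergence, we use only Banach's fixed point theorem, to obtain $x^*$.

## 2 Preliminaries

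We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_D$ for the metric projection onto a closed convex set $D$, and $\partial_2\psi(x,y)$ for the subdifferential of $\psi(x,\cdot)$ at $y$. We keep the labels of the hypotheses in [16].

**Condition A**

- (A1) Each $f(x,\cdot)$ is convex, weakly lower semicontinuous and subdifferentiable on $H$.
- (A2) Each $f(\cdot,y)$ is weakly upper semicontinuous.
- (A3) For some $\beta>0$, $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in H$.
- (A4) For some $L>0$, $\|w-v\|\le L\|x-y\|$ whenever $w\in\partial_2f(x,x)$ and $v\in\partial_2f(y,y)$.
- (A5) The map $x\mapsto\partial_2f(x,x)$ sends bounded sets to bounded sets.

**Condition B**

- (B1) Each $g(x,\cdot)$ is convex, weakly lower semicontinuous and subdifferentiable on $H$.
- (B2) Each $g(\cdot,y)$ is weakly upper semicontinuous.
- (B3) $g(x,p)\le0$ for all $x\in C$ and $p\in\Omega$.
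- (B4) For some $L_1,L_2>0$ and all $x,y,z\in H$,
$$g(x,y)+g(y,z)\ge g(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2.$$
- (B5) If $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $H$, then $g(x_n,y_n)\to g(x,y)$.

As in the algorithms and proofs of [16], the constant $L$ is independent of $x$ and $y$. The sign in (1) is also the one used in those proofs; it is misprinted in [16, (1)].

Our **standing assumptions** are (A1), (A3), (A4), (B1)–(B3) and $\Omega\ne\emptyset$.

By (A1), and (A4) with $x=y$, the set $\partial_2f(x,x)$ has exactly one element, which we call $F(x)$. The map $F$ is $L$-Lipschitz, and $f(x,y)\ge\langle F(x),y-x\rangle$. Adding this to the same inequality with $x$ and $y$ exchanged, and using (A3), gives

$$\langle F(x)-F(y),x-y\rangle\ge\beta\|x-y\|^2.\tag{3}$$

The first two lemmas are standard.

**Lemma 2.1** *Let $D\subset H$ be nonempty, closed and convex, let $\varphi:H\to\mathbb R$ be convex and lower semicontinuous, and let $x\in H$. The minimizer $p$ of $\varphi+\frac12\|\cdot-x\|^2$ over $D$ satisfies, for all $y\in D$,*

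$$2[\varphi(p)-\varphi(y)]\le 2\langle p-x,y-p\rangle=\|x-y\|^2-\|p-y\|^2-\|x-p\|^2.$$

*Proof* The minimizer exists and is unique because the objective is strongly convex and lower semicontinuous. Compare $p$ with $p+\theta(y-p)$, where $0<\theta<1$. By convexity,

$$0\le\theta[\varphi(y)-\varphi(p)]+\theta\langle p-x,y-p\rangle+\tfrac{\theta^2}{2}\|y-p\|^2.$$

Divide by $\theta$ and let $\theta\to0$. □

**Lemma 2.2** *Under the standing assumptions, problem (2) has a unique solution $x^*$, and*

$$\langle F(x^*),p-x^*\rangle\ge0\quad\text{for all }p\in\Omega.\tag{4}$$

*Proof* We begin with Minty's argument (see [3]). The set $M=\{p\in C:g(x,p)\le0\text{ for all }x\in C\}$ is closed and convex by (B1), and contains $\Omega$ by (B3). For $p\in M$, $y\in C$ and $p_\theta=(1-\theta)p+\theta y$ with $0<\theta<1$,

$$0=g(p_\theta,p_\theta)\le(1-\theta)g(p_\theta,p)+\theta g(p_\theta,y)\le\theta g(p_\theta,y).$$

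Thus $g(p_\theta,y)\ge0$, and (B2) gives $g(p,y)\ge0$. Hence $\Omega=M$ is closed and convex.

By (3) and (A4), the map $P_\Omega(I-\beta L^{-2}F)$ is a contraction with constant $(1-\beta^2/L^2)^{1/2}$. Its fixed point $x^*$ satisfies (4), and so solves (2). Any solution $x'$ satisfies $0\le f(x^*,x')+f(x',x^*)\le-\beta\|x^*-x'\|^2$, so $x'=x^*$. □

The next lemma is the convergence argument for both algorithms.

**Lemma 2.3** *Let the standing assumptions hold, let $D\supset\Omega$ be closed and convex, and let $s_n>0$, $s_n\to0$ and $\sum s_n=\infty$. Let $x_n,u_n,v_n\in H$ satisfy*

$$x_{n+1}=P_D\big(u_n-s_nF(v_n)\big).$$

*Suppose that there are $c\in(0,1]$ and $r_n\ge0$ such that*

- (a) *$\|u_n-x^*\|^2\le\|x_n-x^*\|^2-cr_n^2$ and $\|u_n-v_n\|\le r_n$ for all $n$;*
- (b) *whenever $r_n\to0$ and $v_n\rightharpoonup p$ along a subsequence, we have $p\in\Omega$.*

*Then $x_n\to x^*$.*

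*Proof* Put $e_n=x_n-x^*$, $a_n=\|e_n\|^2$ and $d_n=r_n+\|x_{n+1}-u_n\|$. Then $\|x_{n+1}-v_n\|\le d_n$.

*Step 1: The basic inequality.* The point $x_{n+1}$ minimizes $s_n\langle F(v_n),\cdot\rangle+\frac12\|\cdot-u_n\|^2$ over $D$. By Lemma 2.1 and (a),

$$2s_n\langle F(v_n),e_{n+1}\rangle\le\|u_n-x^*\|^2-a_{n+1}-\|x_{n+1}-u_n\|^2\le a_n-a_{n+1}-\tfrac c2d_n^2.$$

Since $\|F(v_n)-F(x_{n+1})\|\le Ld_n$, inequality (3) for $x_{n+1}$ and $x^*$ gives

$$\begin{aligned}2\langle F(v_n),e_{n+1}\rangle&\ge2\langle F(x^*),e_{n+1}\rangle+2\beta a_{n+1}-2Ld_n\|e_{n+1}\|\\&\ge2\langle F(x^*),e_{n+1}\rangle+\beta a_{n+1}-\tfrac{L^2}{\beta}d_n^2.\end{aligned}$$

Therefore

$$\frac{a_n-a_{n+1}}{s_n}\ge\beta a_{n+1}+2\langle F(x^*),e_{n+1}\rangle+K_nd_n^2,\qquad K_n=\frac{c}{2s_n}-\frac{L^2}{\beta}\to\infty.\tag{5}$$

*Step 2: For each $\varepsilon>0$ there is $N$ such that*

$$a_{n+1}\le\max\{\varepsilon,\ a_n-\tfrac12\beta\varepsilon s_n\}\quad\text{for all }n\ge N.\tag{6}$$

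Suppose the inequality fails along a subsequence, on which we may assume $K_n>0$. There $a_{n+1}>\varepsilon$ and $(a_n-a_{n+1})/s_n<\frac12\beta\varepsilon<\frac12\beta a_{n+1}$, so (5) yields

$$\tfrac12\beta\|e_{n+1}\|^2+K_nd_n^2\le-2\langle F(x^*),e_{n+1}\rangle.\tag{7}$$

Hence $\|e_{n+1}\|\le4\|F(x^*)\|/\beta$ on this subsequence. The right side of (7) is then bounded, so $d_n\to0$ on it. Pass to a further subsequence with $x_{n+1}\rightharpoonup p$. Then $r_n\to0$ and $v_n\rightharpoonup p$, so $p\in\Omega$ by (b). But (7) gives $\frac12\beta\varepsilon\le-2\langle F(x^*),p-x^*\rangle$ in the limit, which contradicts (4).

*Step 3: Conclusion.* Since $a_n\ge0$ and $\sum s_n=\infty$, (6) forces $a_{n+1}\le\varepsilon$ for some $n\ge N$. By (6) again, all later terms are at most $\varepsilon$. Hence $a_n\to0$. □

## 3 The extragradient subgradient Halpern method

We first treat the case in which $g$ satisfies (B4).

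**Algorithm 1** ([16])

*Initialization.* Take $x_0\in H$, $\mu>0$ and parameters with

$$\begin{cases}\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\\ 0\le\eta_n\le\bar\eta<1,\\ 0<\underline\lambda\le\lambda_n\le\bar\lambda<\min\{\frac1{2L_1},\frac1{2L_2}\}.\end{cases}$$

For $n=0,1,2,\dots$, perform the following steps.

*Step 1.* Let

$$y_n=\operatorname*{argmin}_{y\in C}\{\lambda_ng(x_n,y)+\tfrac12\|y-x_n\|^2\},\qquad z_n=\operatorname*{argmin}_{y\in C}\{\lambda_ng(y_n,y)+\tfrac12\|y-x_n\|^2\}.$$

*Step 2.* Let $x_{n+1}=\eta_nx_n+(1-\eta_n)z_n-\alpha_n\mu F(z_n)$.

In [16] it is assumed that $0\le\eta_n\le1-\alpha_n$ and $\lim\eta_n<1$. These conditions imply $\sup\eta_n<1$, so the following theorem contains [16, Theorem 3.1].

**Theorem 3.1** *Suppose that $f$ satisfies (A1), (A3) and (A4), that $g$ satisfies (B1)–(B4), and that $\Omega\neq\emptyset$. Then the iterates $x_n$ of Algorithm 1 converge strongly to the unique solution $x^*$ of (2).*

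*Proof* Put $r_n=\|x_n-y_n\|+\|y_n-z_n\|$ and $\kappa=\frac12-\bar\lambda\max\{L_1,L_2\}\in(0,\frac12)$.

*Step 1: The extragradient estimate.* For $y\in C$, two applications of Lemma 2.1 give

$$\begin{aligned}2\lambda_n[g(x_n,y_n)-g(x_n,z_n)]&\le\|x_n-z_n\|^2-\|y_n-z_n\|^2-\|x_n-y_n\|^2,\\2\lambda_n[g(y_n,z_n)-g(y_n,y)]&\le\|x_n-y\|^2-\|z_n-y\|^2-\|x_n-z_n\|^2.\end{aligned}$$

Add them, and use (B4) and $r_n^2\le2\|x_n-y_n\|^2+2\|y_n-z_n\|^2$. This gives

$$\|z_n-y\|^2+\kappa r_n^2\le\|x_n-y\|^2+2\lambda_ng(y_n,y)\quad\text{for all }y\in C.\tag{8}$$

*Step 2: The hypotheses of Lemma 2.3.* Take $D=H$, $s_n=\mu\alpha_n$, $u_n=\eta_nx_n+(1-\eta_n)z_n$ and $v_n=z_n$. Then $\|u_n-v_n\|\le\|x_n-z_n\|\le r_n$. By (B3), $g(y_n,x^*)\le0$, so (8) with $y=x^*$ yields

$$\|u_n-x^*\|^2\le\eta_n\|x_n-x^*\|^2+(1-\eta_n)\|z_n-x^*\|^2\le\|x_n-x^*\|^2-(1-\bar\eta)\kappa r_n^2.$$

This is (a).

For (b), let $r_n\to0$ and $z_n\rightharpoonup p$ along a subsequence. Then $p\in C$, $y_n\rightharpoonup p$, and $\|z_n-y\|^2-\|x_n-y\|^2\to0$ for each $y\in C$. By (B2), (8) and $\lambda_n\ge\underline\lambda$, we get $g(p,y)\ge\limsup g(y_n,y)\ge0$ along this subsequence. Hence $p\in\Omega$, and Lemma 2.3 gives $x_n\to x^*$. □

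## 4 The extragradient subgradient method with line search

We now replace (B4) by (B5).

**Algorithm 2** ([16])

*Initialization.* Take $x_0\in C$, $\mu>0$, $\rho\in(0,2)$, $\gamma\in(0,1)$ and parameters with

$$\begin{cases}\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\\ \lambda_n\in[\underline\lambda,\bar\lambda]\subset(0,\infty),\quad\xi_n\in[\underline\xi,\bar\xi]\subset(0,2).\end{cases}$$

For $n=0,1,2,\dots$, perform the following steps.

*Step 1.* Define $y_n$ as in Algorithm 1. When $y_n=x_n$, put $u_n=x_n$ and skip to Step 4.

*Step 2.* With $z_{n,m}=x_n+\gamma^m(y_n-x_n)$, let $m\ge1$ be the least integer such that

$$g(z_{n,m},x_n)-g(z_{n,m},y_n)\ge\frac{\rho}{2\lambda_n}\|x_n-y_n\|^2.\tag{9}$$

Put $z_n=z_{n,m}$ and $\gamma_n=\gamma^m$.

*Step 3.* Take $t_n\in\partial_2g(z_n,x_n)$, and let $\sigma_n=g(z_n,x_n)/\|t_n\|^2$ and $u_n=P_C(x_n-\xi_n\sigma_nt_n)$.

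*Step 4.* Let $x_{n+1}=P_C(u_n-\alpha_n\mu F(u_n))$.

Every choice of parameters allowed in [16] is allowed here, so the following theorem contains [16, Theorem 4.4].

**Theorem 4.1** *Suppose that $f$ satisfies (A1), (A3) and (A4), that $g$ satisfies (B1)–(B3) and (B5), and that $\Omega\ne\emptyset$. Then Algorithm 2 is well defined, and its iterates $x_n$ converge strongly to the unique solution $x^*$ of (2).*

*Proof* We apply Lemma 2.3 with $D=C$, $s_n=\mu\alpha_n$ and $v_n=u_n$. Put $\delta_n=\|x_n-y_n\|$. By Lemma 2.1,

$$\lambda_n[g(x_n,y)-g(x_n,y_n)]\ge\langle x_n-y_n,y-y_n\rangle\quad\text{for all }y\in C.\tag{10}$$

Taking $y=x_n\in C$ gives

$$-g(x_n,y_n)\ge\delta_n^2/\lambda_n.\tag{11}$$

*Step 1: The algorithm is well defined and (a) holds.* Let $\delta_n>0$. As $m\to\infty$, the left side of (9) tends to $-g(x_n,y_n)$ by (B5). So the line search stops, by (11) and $\rho<2$. Convexity gives $0=g(z_n,z_n)\le(1-\gamma_n)g(z_n,x_n)+\gamma_ng(z_n,y_n)$. Together with (9), this shows that

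$$g(z_n,x_n)\ge\frac{\rho\gamma_n\delta_n^2}{2\bar\lambda}>0.\tag{12}$$

By the subgradient inequality and (B3),

$$\langle t_n,x_n-x^*\rangle\ge g(z_n,x_n)-g(z_n,x^*)\ge g(z_n,x_n)>0.$$

In particular, $t_n\ne0$. Put $r_n=g(z_n,x_n)/\|t_n\|=\sigma_n\|t_n\|$. Since $P_C$ is nonexpansive, $\|u_n-x_n\|\le2r_n$ and

$$\|u_n-x^*\|^2\le\|x_n-x^*-\xi_n\sigma_nt_n\|^2\le\|x_n-x^*\|^2-\xi_n(2-\xi_n)r_n^2.$$

When $\delta_n=0$, we have $u_n=x_n$ and put $r_n=0$. Thus (a) holds with $c=\underline\xi(2-\bar\xi)\in(0,1]$.

*Step 2: (b) holds.* By (B5) and weak sequential compactness, $g$ is bounded on bounded subsets of $H\times H$. So is $\partial_2g$, because every $t\in\partial_2g(z,x)$ satisfies $\|t\|\le\sup_{\|h\|\le1}[g(z,x+h)-g(z,x)]$.

From now on we work along a subsequence with $r_n\to0$ and $u_n\rightharpoonup p$. Then $x_n\rightharpoonup p\in C$. For $h_n\in\partial_2g(x_n,x_n)$, inequality (11) gives $\delta_n^2\le\bar\lambda\|h_n\|\delta_n$, so $\delta_n$ is bounded. We may therefore assume that $\delta_n\to\delta$ and $y_n\rightharpoonup q$.

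Suppose that $\delta>0$. Then $z_n$ and $t_n$ are defined for large $n$ and are bounded. Hence $g(z_n,x_n)=r_n\|t_n\|\to0$, and $\gamma_n\to0$ by (12). For large $n$, the line search has therefore tried and rejected the point $z_n'=x_n+(\gamma_n/\gamma)(y_n-x_n)$. With (11), this gives

$$g(z_n',x_n)-g(z_n',y_n)<\frac{\rho\delta_n^2}{2\lambda_n}\le-\frac\rho2\,g(x_n,y_n).$$

Since $z_n'\rightharpoonup p$, (B5) yields $(1-\frac\rho2)g(p,q)\ge0$. But (11) yields $g(p,q)\le-\delta^2/\bar\lambda<0$, a contradiction.

Thus $\delta=0$ and $q=p$. Dividing (10) by $\lambda_n\ge\underline\lambda$ and passing to the limit gives $g(p,y)\ge0$ for all $y\in C$. So $p\in\Omega$, and Lemma 2.3 gives $x_n\to x^*$. □

## 5 Conclusions

Both convergence theorems of [16] follow from inequality (5) and the usual estimates for the lower-level step. The proof also shows that some of the original hypotheses can be omitted. Neither theorem uses (A2), (A5) or the bound $\mu<2\beta/L^2$. The first does not use (B5), and the second does not use $\sum\alpha_n^2<\infty$. The iterations themselves are unchanged, and numerical results for Algorithm 1 can be found in [16, Section 5].
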